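# Non-stationary Risk-sensitive Reinforcement Learning under Value Drift: Convex Level Sets, Optimal Dynamic Regret, and the Failure of CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive reinforcement learning (RL) in episodic Markov decision processes (MDPs) whose transitions and return distributions change without restriction. Only the risk values of the policies obey a variation budget $\Delta$. For every continuous risk measure, we prove that a sublinear budget permits sublinear dynamic regret if and only if the measure has convex level sets. Among coherent measures, the minimax regret over $M$ episodes is therefore $\widetilde\Theta(\Delta^{1/3}M^{2/3})$ for expectiles and $\Theta(M)$ for all others. For bi-Lipschitz shortfall measures, with the budget taken over randomized choices of policy, we give a polynomial-time algorithm that attains the optimal rate up to polynomial factors in the size of the MDP, without knowing the budget. For entropic risk, deterministic policies suffice in the budget. For conditional value at risk (CVaR), a model variation $B$ forces regret $\widetilde\Omega(B^{1/3}M^{2/3})$ even if no policy, randomized or not, ever changes its value.

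## 1 Introduction

A risk-sensitive agent ranks policies by a nonlinear functional of the return distribution. In finance and medicine that distribution changes over time, often in ways that leave the ranking intact. Higher volatility may come with a premium that offsets it, or a different intermediate state may become the favorable one.

Ding, Jin and Lavaei (2023) gave the first dynamic regret bounds for non-stationary risk-sensitive RL. For entropic risk with parameter $\beta$ and horizon $H$, their regret scales as $e^{|\beta|H}B^{1/3}M^{2/3}$, where $B$ is the cumulative variation of the rewards and transitions. Their change detector relies on the exponentiated value having an unbiased estimator. They ask whether the results extend to general coherent risk measures.

The budget $B$ charges for every change in the model, whether or not it affects risk. In risk-neutral bandits, by contrast, only the variation of the objective is charged (Besbes, Gur and Zeevi 2014). We determine the risk measures for which the same is possible in MDPs.

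There are four difficulties. (1) Data pooled over time follow a mixture, and a mixture of equally risky distributions may have a different risk. (2) Averaging the transitions over time can erase all information about the values. (3) Exploration depends on visitation probabilities, which a budget on values does not directly control. (4) A general risk measure has no transformation with an unbiased estimator on which to base a change test.

Table 1 summarizes our contributions.

- We characterize the continuous risk measures that can be learned under a value budget: exactly those with convex level sets. Every other measure has linear regret at zero budget.
- For shortfall measures we give a parameter-free algorithm with the optimal dependence on the budget and on $M$. Its running time and regret are polynomial in the size of the MDP.
- In the model of Ding et al., we replace $B$ by the smaller of $B$ and the value budget, with the same exponential factor and a larger polynomial factor.
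- For CVaR we show that constant values save at most logarithmic factors over the rate $B^{1/3}M^{2/3}$.

| Objective | Budget | D-Regret | Polynomial in MDP size |
|---|---|---|---|
| Entropic (Ding et al.) | $B$ | $\widetilde O(e^{\lvert\beta\rvert H}B^{1/3}M^{2/3})$ | ✓ |
| Entropic (Corollary 4.2) | $\Delta$ or $B$ | $\widetilde O(e^{\lvert\beta\rvert H}\min\{\Delta,B\}^{1/3}M^{2/3})$ | ✓ |
| Shortfall (Theorem 4.1a) | $\bar\Delta$ | $\widetilde O(\bar\Delta^{1/3}M^{2/3})$ | ✓ |
| Shortfall (Theorem 4.1b) | $\Delta$ | $\widetilde O(\Delta^{1/3}M^{2/3})$ | ✗ |
| Shortfall (Proposition 5.2) | $\bar\Delta$ | $\Omega(\bar\Delta^{1/3}M^{2/3})$ | |
| Non-convex level sets (Theorem 5.1) | $\Delta=0$ | $\Omega(M)$ | |
| CVaR (Theorem 5.4) | $\bar\Delta=0$ and $B$ | $\widetilde\Omega(B^{1/3}M^{2/3})$ | |

*Table 1. The value budgets $\Delta$ and $\bar\Delta$ range over deterministic policies and over lotteries of them, respectively. All upper bounds are parameter-free. Additive $\sqrt M$ terms are omitted.*

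### 1.1 Related work

**Non-stationary RL.** The standard polynomial bounds budget the variation of the model or its number of changes (Mao et al. 2021; Gerogiannis, Huang and Veeravalli 2026). Wei and Luo (2021) identify the largest change in a policy's value as the natural measure of drift, but their MDP results use a model budget. With unrestricted transitions, regret can be exponential in $H$ even when the optimal policy never changes (Tian et al. 2021). Schlisselberg, Lancewicki and Mansour (2026) restrict the steps at which transitions may change. Our detector adapts the randomized multi-scale schedules of Auer, Gajane and Ortner (2019) and of Wei and Luo.

**Risk-sensitive RL.** Stationary regret bounds are known for entropic risk (Fei et al. 2021) and CVaR (Wang, Kallus and Sun 2023). Besides Ding et al., work on non-stationary risk includes Alami, Mahfoud and Achab (2023) and Wang et al. (2024). All three constrain how the distributions change.

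**Elicitability.** Convexity of level sets is the betweenness property of decision theory (Dekel 1986). It is necessary for a functional to be elicitable, that is, to minimize an expected score (Gneiting 2011). The convex risk measures with this property are generalized shortfall measures (Weber 2006; Delbaen et al. 2016). The continuous coherent ones are the expectiles (Ziegel 2016; Delbaen et al. 2016).

**Techniques.** We build on policy search by dynamic programming (Bagnell et al. 2003), policy covers (Misra et al. 2020), truncated comparator classes (Mhammedi, Foster and Rakhlin 2023), action elimination (Even-Dar, Mannor and Mansour 2006), and the level iteration of Dinkelbach (1967). The CVaR lower bound uses moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999).

## 2 Problem formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. We assume $M\ge2$, fix a failure probability $p\in(0,1)$, and set $\iota=\log(6M^2/p)$.

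### 2.2 Episodic MDP and risk-sensitive objective

The MDP has finite state set $\mathcal S$, action set $\mathcal A$ of size $A\ge2$, and horizon $H$. We treat each pair $x=(s,h)$ as a state in layer $h(x)=h$, so there are $N=|\mathcal S|H$ states.

Every episode starts from a fixed state and ends with a return $G\in[0,1]$, whose law depends on the last state and action. The transition kernels and return laws of all $M$ episodes are chosen in advance and are unknown. The agent observes its trajectory and its return.

Per-step rewards on a finite grid fit this model once the accumulated reward is added to the state and the total is rescaled. Corollary 4.2 treats entropic risk with arbitrary per-step rewards.

Let $\Pi$ be the set of deterministic Markov policies, and let $F^m_\pi$ be the law of $G$ under $\pi$ in episode $m$. A *lottery* $\mu$ is a distribution on $\Pi$, with return law $F^m_\mu=\sum_\pi\mu(\pi)F^m_\pi$. A risk measure is a real function $\rho$ of the return law, with larger values preferred. We put
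$$\rho^m(\mu)=\rho(F^m_\mu),\qquad \rho^{*,m}=\max_{\pi\in\Pi}\rho^m(\pi).$$

Continuity of $\rho$ refers to weak convergence of laws on $[0,1]$. The measure has *convex level sets* if $\rho(F)=\rho(F')$ implies that every mixture of $F$ and $F'$ has the same value.

### 2.3 Shortfall equation

Let $\kappa\ge1$. Let $\ell:[-1,1]\to\mathbb R$ satisfy $\ell(0)=0$ and have all difference quotients in $[1/\kappa,1]$. The associated *$\kappa$-shortfall measure* $\rho(F)$ is the unique root $v\in[0,1]$ of
$$U(F,v):=\int\ell(g-v)\,dF(g)=0.$$
The mean corresponds to $\ell(t)=t$, and the coherent expectiles to $\ell(t)=\min\{t,t/\kappa\}$.

The function $U(F,\cdot)$ is decreasing and 1-Lipschitz, and
$$U(F,v)\ \text{ lies between }\ \frac{\rho(F)-v}{\kappa}\ \text{ and }\ \rho(F)-v.\tag{1}$$
We write $U^m(\mu,v)=U(F^m_\mu,v)$. For fixed $v$ this is an ordinary expected return. Hence no history-dependent or randomized policy has value above $\rho^{*,m}$.

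### 2.4 Non-stationarity and variation budget

The two value budgets are
$$\Delta=\sum_{m<M}\max_{\pi\in\Pi}|\rho^{m+1}(\pi)-\rho^m(\pi)|,\qquad \bar\Delta=\sum_{m<M}\sup_{\mu}|\rho^{m+1}(\mu)-\rho^m(\mu)|.$$
They coincide for the mean. Let $L$ and $\bar L$ be one plus the number of nonzero terms in the respective sums. For an interval $\mathcal I$, the quantities $\Delta_{\mathcal I}$ and $\bar\Delta_{\mathcal I}$ keep only the terms with $m,m+1\in\mathcal I$.

These budgets can vanish while the model budget is linear. Take $H=2$ and a hidden bit $z_m$. The first action $a$ leads to state $z_m$ with probability $q_a$, and to state $1-z_m$ otherwise. The return is 1 in state $z_m$ and 0 in the other. Then $\bar\Delta=0$ for every $\rho$. If $z_m$ alternates, however, $B=\Theta(M)$, and the time-averaged model gives all policies the same value.

### 2.5 Performance metrics

If the agent executes $\pi^m\in\Pi$ in episode $m$, its dynamic regret is
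$$\operatorname{D-Regret}(M)=\sum_{m=1}^M\big(\rho^{*,m}-\rho^m(\pi^m)\big).$$
For fixed $\mathcal S,\mathcal A,H$, let $\mathfrak R(M,D)$ be the minimax expected dynamic regret over environments with $\Delta\le D$.

## 3 Policy elimination under small value drift

In Sections 3 and 4, $\rho$ is a $\kappa$-shortfall measure. The algorithms collect data through two routines with an accuracy parameter $\xi\in(0,1]$.

- **Compare** takes policies $\pi_1,\dots,\pi_k$ and a trajectory statistic $Y\in[-1,1]$. In each of $n=\lceil4k\iota/\xi^2\rceil$ episodes it executes $\pi_{i_t}$ for a fresh uniform index $i_t$. It returns $\hat Y_i=\frac kn\sum_t\mathbf 1\{i_t=i\}Y_t$.
- **Value** executes one policy for $\lceil\kappa^2\iota/\xi^2\rceil$ episodes and returns $\rho$ of the empirical return law.

A call of Compare is *accurate* if each $\hat Y_i$ is within $\xi$ of the average of $\mathbb E^m_{\pi_i}Y$ over the episodes of the call. A call of Value on $\pi$ is *accurate* if its output is within $\xi$ of the interval spanned by the values $\rho^m(\pi)$ in those episodes.

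### 3.1 Conservative policy cover

We maintain nonempty action sets $\mathcal A(x)$ and the class $\Pi'$ of policies that respect them. Fix a default policy $\pi_0\in\Pi'$. The policy $[\pi,y,a,\sigma]$ follows $\pi$ in the layers before $y$, plays $a$ at $y$, and follows $\sigma$ everywhere else.

Algorithm 1 builds, for each state $x$, a policy $\psi_x$ intended to reach it. It departs from the default only when the measured gain is a noticeable fraction of a probability measured at the same time.

> **Algorithm 1: Cover.** Process the states $x$ by increasing layer. Every comparison uses accuracy $\xi$ and the statistic $\mathbf 1\{x\text{ is visited}\}$.
>
> 1. Compare $\pi_0$ and all $[\psi_y,y,a,\pi_0]$ with $h(y)<h(x)$ and $a\in\mathcal A(y)$. Let $\varphi$ have the largest estimate.
> 2. Set $\sigma=\pi_0$. For each $y$ with $h(y)<h(x)$, by decreasing layer:
>    - Compare $\varphi$ and all $[\psi_y,y,a,\sigma]$ with $a\in\mathcal A(y)$, obtaining $\hat Y_\varphi$ and $\hat Y_a$.
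>    - If $\max_a\hat Y_a-\hat Y_{\pi_0(y)}\ge\hat Y_\varphi/(8N)$, set $\sigma(y)$ to a maximizer.
> 3. Compare $\varphi$ and $\sigma$. Let $\psi_x$ have the larger estimate.

### 3.2 Risk-sensitive action elimination

Suppose that every policy in $\Pi'$ is within $w\le1$ of optimal. Algorithm 2 halves this width. Its parameters are
$$\xi=\frac{w}{51200\,\kappa^5N^4},\qquad T=\frac{w}{10\kappa^2N},\qquad R=1+\lceil\kappa\log(w/\xi)\rceil.$$

> **Algorithm 2: Halve$(w)$.** All calls use accuracy $\xi$.
>
> 1. Run Cover and set $\sigma_0=\pi_0$.
> 2. For $r=1,\dots,R$, make the following pass.
>    - Set $\hat v=\text{Value}(\sigma_{r-1})$ and $\sigma=\pi_0$.
>    - For each state $y$, by decreasing layer, compare all $[\psi_y,y,a,\sigma]$ with $a\in\mathcal A(y)$ on the statistic $\ell(G-\hat v)$. Set $\sigma(y)$ to a maximizer and record $\hat g(y,a)=\hat Y_{\sigma(y)}-\hat Y_a$.
>    - Set $\sigma_r=\sigma$.
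> 3. Remove $a$ from $\mathcal A(y)$ whenever the last pass gave $\hat g(y,a)>T$.

### 3.3 Theoretical results and discussions

Halve executes only policies in $\Pi'$. Counting its calls gives an integer $C=\widetilde O(\kappa^{13}N^{10}A)$, independent of $w$, such that it uses at most $C/w^2$ episodes. The same bound covers Value at accuracy $w$. Let
$$\Lambda=(9\kappa w/\xi)^2=O(\kappa^{12}N^8),$$
which is also independent of $w$.

**Theorem 3.1.** *Fix any reference episode, labeled $0$. Suppose that $\Pi'$ contains an optimal policy of episode $0$, and that all its members are $w$-optimal in that episode. Suppose also that all calls of Halve$(w)$ are accurate, and that every episode $m$ it uses satisfies*
$$\sup_\mu|\rho^m(\mu)-\rho^0(\mu)|\le w/\Lambda.$$
*Then the output class contains an optimal policy of episode $0$, and all its members are $w/2$-optimal in that episode.*

The proof is in Appendix A. The hypothesis concerns only values, and the transition kernels of different episodes may be far apart.

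## 4 Adaptive algorithm without the knowledge of the budget

### 4.1 Multi-scale probes and non-stationarity tests

Put $w_i=2^{-i}$, $n_i=2C4^i$ and $J=\lceil\log_2M\rceil+1$. An *order-$i$ probe* starts from the full action sets and runs Halve$(w_0),\dots,$ Halve$(w_{i-1})$. It then returns a surviving policy together with its Value at accuracy $w_i$. It needs at most $n_i$ episodes.

Algorithm 3 keeps an incumbent policy and launches probes at random. Test 1 detects a rise in the optimal value. Test 2 detects a fall in the agent's own performance. An *epoch* is the period between two restarts.

> **Algorithm 3: Adaptive risk-sensitive policy elimination.** Start an epoch with any incumbent $\hat\pi$ and with $\hat v=1$. Run blocks $j=1,2,\dots$, where block $j$ has $Jn_j$ episodes.
>
> 1. Assign the episodes of the block cyclically to lanes $1,\dots,J$.
> 2. For each $i\le j$, divide the block into order-$i$ slots of $Jn_i$ consecutive episodes. At the start of each slot, independently with probability $2^{i-j}$, launch an order-$i$ probe in lane $i$. A lane with no running probe executes $\hat\pi$.
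> 3. **Test 1.** Restart if an order-$i$ probe returns a value above $\hat v+9w_i$.
> 4. **Test 2.** Restart if the sum of $-\ell(G_m-\hat v)$ over the block so far exceeds $23JC\iota2^j$.
> 5. At the end of the block, replace $(\hat\pi,\hat v)$ by the output of its order-$j$ probe.

The *enumerative variant* maintains an explicit set of policies and uses a simpler Halve$(w)$. It calls Value on each surviving policy at accuracy $w/16$, and keeps those within $w/4$ of the largest estimate. For this variant we take $C=O(\kappa^2|\Pi|\iota)$ and $\Lambda=16$.

### 4.2 Theoretical results and discussions

**Theorem 4.1.** *Let $\rho$ be a $\kappa$-shortfall measure. Each of the following holds with probability at least $1-p$.*

*(a) Algorithm 3 runs in polynomial time and satisfies*
$$\operatorname{D-Regret}(M)\le\widetilde O\Big(\kappa^{10}N^6\min\big\{(A\bar\Delta)^{1/3}M^{2/3}+\sqrt{AM},\ \sqrt{A\bar LM}\big\}\Big).$$

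*(b) The enumerative variant satisfies*
$$\operatorname{D-Regret}(M)\le\widetilde O\Big(\kappa^{2}\min\big\{(|\Pi|\Delta)^{1/3}M^{2/3}+\sqrt{|\Pi|M},\ \sqrt{|\Pi|LM}\big\}\Big).$$

Now consider the model of Ding et al., with per-step rewards in $[0,1]$ and entropic values $V_1^{\pi,m}=\beta^{-1}\log\mathbb E^m_\pi e^{\beta\sum_hr_h}$. Let $B$ be their model budget. Define the regret and $\Delta$ from the values $V_1^{\pi,m}$ of deterministic Markov policies.

**Corollary 4.2.** *There is a polynomial-time algorithm that knows neither $\Delta$ nor $B$ and, with probability at least $1-p$, satisfies*
$$\operatorname{D-Regret}(M)\le\widetilde O\Big(e^{|\beta|H}HN^6\big[(A\min\{\Delta,B\})^{1/3}M^{2/3}+\sqrt{AM}\big]\Big).$$

Both results are proved in Appendix B. When the entropic values are constant, the regret is of order $\sqrt M$ even if the model changes in every episode. We have not optimized the powers of $N$ and $\kappa$.

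## 5 Lower bounds and characterization

**Theorem 5.1.** *Let $\rho$ be any continuous risk measure, and fix $\mathcal S,\mathcal A,H$.*

*(a) If $\rho$ has convex level sets, then $\mathfrak R(M,D_M)=o(M)$ whenever $D_M=o(M)$.*

*(b) Otherwise there is $c_\rho>0$ such that $\mathfrak R(M,0)\ge c_\rho M$ for every $M$.*

**Proposition 5.2.** *Let $\rho$ be a $\kappa$-shortfall measure and let $\kappa/A\le D\le\kappa M/A$. Every algorithm has expected regret $\Omega(\kappa^{-4/3}(AD)^{1/3}M^{2/3})$ in some environment with $\bar\Delta\le D$.*

Together with Theorem 4.1, these results determine the rate for every continuous coherent measure.

**Corollary 5.3.** *Let $\rho$ be a continuous law-invariant coherent risk measure, and fix $\mathcal S,\mathcal A,H$. If $\rho$ is an expectile, then $\mathfrak R(M,D)=\widetilde\Theta(D^{1/3}M^{2/3})$ in the range of Proposition 5.2. Otherwise $\mathfrak R(M,D)=\Theta(M)$ for every $D\ge0$.*

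Theorem 5.1(b) uses rapid model changes and constrains only deterministic policies. For $\operatorname{CVaR}_\tau(F)=\tau^{-1}\int_0^\tau F^{-1}(s)\,ds$, a lower bound holds without either feature. In a bandit, define the model variation as $\sum_m\max_a\|F_a^{m+1}-F_a^m\|_1$.

**Theorem 5.4.** *There is a universal constant $c>0$ with the following property. Let $\rho=\operatorname{CVaR}_\tau$ with $0<\tau\le1/2$, and let $0<B\le\tau^2M$. For every algorithm there is a two-armed bandit with $\bar\Delta=0$ and model variation at most $B$ on which*
$$\mathbb E\operatorname{D-Regret}(M)\ge\frac{c\,\tau^{-2/3}B^{1/3}M^{2/3}}{\log^2M}.$$
*If the model variation is unrestricted, the lower bound is $cM$, still with $\bar\Delta=0$.*

The rate $B^{1/3}M^{2/3}$ is the classical one for an adversary that spends its whole budget on moving the values. For CVaR the adversary obtains it, up to logarithms, without moving any value. Appendix C proves the first three results and Appendix D the last.

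## 6 Risk control under value drift

**Drift can be mistaken for risk.** A learner that draws one sample per episode cannot distinguish variation across episodes from randomness within an episode. Convex level sets make this confusion harmless.

**Stable values constrain the relevant visitation probabilities.** Changing one action changes the expected utility by a visitation probability times an advantage. If values are stable, the probabilities with which different policies reach a consequential state are therefore stable up to a common unknown factor. Algorithm 1 uses only their ratios.

**Conservative updates prevent compounding errors.** The learner does not know which states are consequential. Careless choices at the other states could cause errors that grow with each layer. The threshold in Algorithm 1 ensures that, for a consequential target, every departure from the default is a true improvement.

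**Separation of risk control and detection.** Test 2 uses the shortfall equation at the incumbent's value, so it needs no unbiased estimate of risk. In Corollary 4.2, $\beta$ enters only through a randomized preprocessing of the rewards. The schedule, tests and thresholds are the same for all $\beta$.

## 7 Conclusion and future work

A budget on risk values suffices for learning exactly when the risk measure has convex level sets. Entropic risk and expectiles attain the optimal rate, while CVaR remains sensitive to changes that leave every value fixed.

Three questions remain open. For general nonlinear shortfall measures, our polynomial bound uses $\bar\Delta$, and we do not know whether $\Delta$ suffices. Under $\bar\Delta$, we prove impossibility for CVaR but not for every measure with non-convex level sets. The optimal dependence on $|\mathcal S|$, $H$ and $\kappa$ is also unknown.

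## Appendix A. Proof of Theorem 3.1

### A.1 Preliminaries

Assume the hypotheses of the theorem, and set
$$\delta=\frac w\Lambda,\qquad E=\frac T{8\kappa^2},\qquad\theta=\frac E{2N},\qquad\varepsilon=\frac\theta{40N^2}=8\kappa\xi.$$
Then $9\kappa\sqrt{\delta w}=\xi$ and $\delta\le\min\{\xi,w/\kappa^2\}$.

All policies in this appendix belong to $\Pi'$, and all actions belong to the current action sets. Let $v_-$ and $v_+=\rho^{*,0}$ be the smallest and largest values of $\rho^0$ on $\Pi'$. Thus $v_+-v_-\le w$.

Fix a level $v\in[v_-,v_+]$. Lemmas A.1–A.4 hold for every such level. Let $d^m_\pi(y)$ be the probability of visiting $y$. Let $Q^m_\sigma(y,a)$ be the expectation of $\ell(G-v)$ after playing $a$ at $y$ and then following $\sigma$. We omit the superscript when $m=0$, and write $U(\pi)=U^0(\pi,v)$.

Let $\pi\circ_h\sigma$ follow $\pi$ before layer $h$ and $\sigma$ from layer $h$ on. The Markov property gives
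$$U^m([\pi,y,a,\sigma],v)-U^m([\pi,y,a',\sigma],v)=d^m_\pi(y)\big(Q^m_\sigma(y,a)-Q^m_\sigma(y,a')\big).\tag{2}$$
Telescoping over layers gives the performance difference identity
$$U(\pi)-U(\pi\circ_h\sigma)=\sum_{y:\,h(y)\ge h}d_\pi(y)\big(Q_\sigma(y,\pi(y))-Q_\sigma(y,\sigma(y))\big).\tag{3}$$
Both identities also hold for the probability of visiting a state $x$, with $y$ restricted to the layers before $x$.

Define the influence of a state and its weighted visitation probability by
$$I(x)=\max_{\sigma,a,a'}\big(Q_\sigma(x,a)-Q_\sigma(x,a')\big),\qquad\Phi_\pi(x)=d_\pi(x)I(x).$$

### A.2 Comparison errors

**Lemma A.1.** *For each episode $m$ used by Halve there is $c_m\in[1/(2\kappa),2\kappa]$ such that $|U^m(\pi,v)-c_mU(\pi)|\le\xi$ for all $\pi$.*

*Proof.* Let $s=2\sqrt{\delta w}$. If $v_+-v_-\le2s$, take $c_m=1$. By (1), the difference is at most $4s+\delta\le\xi$.

Otherwise, suppose first that $v\in[v_-+s,v_+-s]$. The functions $f=U^0(\cdot,v)$ and $g=U^m(\cdot,v)$ are affine in the lottery. If $f(\mu)=0$, then $\rho^0(\mu)=v$, and so $|g(\mu)|\le\delta$ by (1).

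Let $\pi_1$ maximize $|f|$. By (1), there is a policy $\pi_2$ at which $f$ has the opposite sign, with
$$|f(\pi_1)|\ge|f(\pi_2)|\ge s/\kappa\ge2\delta.$$
In particular $|\rho^0(\pi_1)-v|\ge2\delta$. The ratio of $\rho^m(\pi_1)-v$ to $\rho^0(\pi_1)-v$ therefore lies in $[1/2,3/2]$. By (1), $c_m:=g(\pi_1)/f(\pi_1)$ lies in the stated range. Put $e=g-c_mf$, so that $e(\pi_1)=0$.

- If $f(\pi)f(\pi_1)\le0$, the lottery on $\{\pi,\pi_1\}$ with $f=0$ gives $\pi$ weight at least $1/2$. Hence $|e(\pi)|\le2\delta$. This includes $\pi=\pi_2$.
- Otherwise $|f(\pi)|+|f(\pi_2)|\le w$, so the lottery on $\{\pi,\pi_2\}$ with $f=0$ gives $\pi$ weight at least $s/(\kappa w)$. Hence $|e(\pi)|\le3\delta\kappa w/s$.

In both cases $|e(\pi)|\le2\kappa\sqrt{\delta w}$.

Any other level is within $s$ of one just treated. Reusing that level's constant adds at most $(1+c_m)s\le6\kappa\sqrt{\delta w}$ to the error. ∎

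**Lemma A.2.** *Consider a call of Compare on $\pi_1,\dots,\pi_k$.*

*(a) Suppose the statistic indicates a visit to $x$, and $\max_\pi\Phi_\pi(x)>\varepsilon$. Then some $\alpha>0$ satisfies $|\alpha\hat Y_i-\Phi_{\pi_i}(x)|\le\varepsilon$ for all $i$.*

*(b) Suppose the statistic is $\ell(G-\hat v)$ with $|\hat v-v|\le2\xi$. Then some $\alpha\in[1/(2\kappa),2\kappa]$ satisfies $|\alpha\hat Y_i-U(\pi_i)|\le\varepsilon$ for all $i$.*

*Proof.* (a) Choose $\sigma,a,a'$ attaining $I(x)$, and let
$$\alpha_m=\big(Q^m_\sigma(x,a)-Q^m_\sigma(x,a')\big)/c_m.$$
The range of $\ell(G-v)$ has length at most 1, so $\alpha_m\le2\kappa$. By (2) and Lemma A.1,
$$|\alpha_md^m_\pi(x)-\Phi_\pi(x)|\le4\kappa\xi\quad\text{for all }\pi.$$
Taking $\pi$ with $\Phi_\pi(x)>\varepsilon$ shows that $\alpha_m>0$.

Let $\alpha\le2\kappa$ be the harmonic mean of the $\alpha_m$ over the episodes of the call. Divide the last display by $\alpha_m$, average over these episodes, and multiply by $\alpha$. The same bound then holds with $\alpha$ and the averaged visitation probability. Sampling adds at most $\alpha\xi\le2\kappa\xi$.

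(b) Let $\bar c$ be the average of the $c_m$. The sampling error, the change of level and Lemma A.1 give $|\hat Y_i-\bar cU(\pi_i)|\le\xi+2\xi+\xi$. Take $\alpha=1/\bar c$. ∎

### A.3 Coverage

We define a set $K$ of states layer by layer. It is used only in the analysis. Let $\Pi_K$ consist of the policies that agree with $\pi_0$ outside $K$, and put
$$D(x)=\max_{\pi\in\Pi_K}d_\pi(x),\qquad x\in K\iff D(x)I(x)\ge\theta.$$
This is well defined because $D(x)$ depends only on the part of $K$ in earlier layers.

**Lemma A.3.** *Every $x\in K$ satisfies $d_{\psi_x}(x)\ge D(x)/2$.*

*Proof.* We use induction on the layer. Let $\pi\in\Pi_K$ attain $D(x)$, and put $\Phi^\star=\Phi_\pi(x)\ge40N^2\varepsilon$. Lemma A.2(a) applies to every comparison made for $x$.

*Step 1.* Classify the trajectories of $\pi$ that reach $x$ by the last state of $K$ visited before $x$. Those with no such state have probability at most $d_{\pi_0}(x)$. Those whose last such state is $y$ follow $\pi_0$ after $y$. By induction, their probability is at most $2d_{[\psi_y,y,\pi(y),\pi_0]}(x)$.

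Some policy compared in step 1 therefore has weighted visitation probability at least $\Phi^\star/(2N)$. Hence
$$\Phi_\varphi(x)\ge\Phi^\star/(2N)-2\varepsilon\ge(20N-2)\varepsilon.$$
If $\Phi_\varphi(x)\ge\Phi^\star$, step 3 gives $\Phi_{\psi_x}(x)\ge\Phi^\star-2\varepsilon$, which suffices. Assume from now on that $\Phi_\varphi(x)<\Phi^\star$.

*Step 2.* Let $\sigma$ be the final policy of step 2. Let $q(y,a)$ be $I(x)$ times the probability of reaching $x$ after playing $a$ at $y$ and following $\sigma$. When $y$ is processed, $\sigma$ is already final in all later layers.

The threshold at $y$, multiplied by the factor $\alpha$ of that call, is $t=\alpha\hat Y_\varphi/(8N)$. It satisfies
$$2\varepsilon<\frac{(20N-3)\varepsilon}{8N}\le t\le\frac{\Phi^\star+\varepsilon}{8N}.$$
Rescaled differences of estimates have error at most $2\varepsilon$. By (2), any departure from the default is thus a strict improvement. Whether or not the algorithm departs,
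$$q(y,\pi_0(y))\le q(y,\sigma(y)),\qquad d_{\psi_y}(y)\big(q(y,a)-q(y,\sigma(y))\big)\le t+2\varepsilon\quad\text{for all }a.$$

Apply (3) to $\pi$ and $\sigma$. The terms with $y\notin K$ are nonpositive, since $\pi(y)=\pi_0(y)$. For $y\in K$, induction gives $d_\pi(y)\le2d_{\psi_y}(y)$. Therefore
$$\Phi^\star-\Phi_\sigma(x)\le2N\Big(\frac{\Phi^\star+\varepsilon}{8N}+2\varepsilon\Big)\le\frac{\Phi^\star}4+5N\varepsilon.$$

*Step 3.* The last comparison loses at most $2\varepsilon$. Since $7N\varepsilon\le\Phi^\star/4$, we obtain $\Phi_{\psi_x}(x)\ge\Phi^\star/2$. Divide by $I(x)>0$. ∎

### A.4 Value difference bounds

Consider a pass with $|\hat v-v|\le2\xi$ and output $\sigma$. Put $g(y,a)=Q_\sigma(y,\sigma(y))-Q_\sigma(y,a)$. By (2) and Lemma A.2(b), there are $\alpha_y\in[1/(2\kappa),2\kappa]$ such that
$$|\alpha_y\hat g(y,a)-d_{\psi_y}(y)g(y,a)|\le2\varepsilon\quad\text{for all }y,a.\tag{4}$$

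**Lemma A.4.** *(a) For all $\pi$ and $h\in[H+1]$, we have $U(\pi)-U(\pi\circ_h\sigma)\le E$.*

*(b) If $\hat g(y,\pi(y))\le T$ for all $y$, then $U(\sigma)-U(\pi)\le4\kappa NT+E$.*

*Proof.* Let $\pi^K\in\Pi_K$ agree with $\pi$ on $K$. Pass from $\pi$ to $\pi^K$ by resetting one action at a time, in order of increasing layer. By (2), a reset at $y\notin K$ changes $U$ by at most $D(y)I(y)<\theta$. The same argument applies to the layers before $h$ alone. Hence
$$|U(\pi)-U(\pi^K)|\le N\theta,\qquad|U(\pi\circ_h\sigma)-U(\pi^K\circ_h\sigma)|\le\theta\,|\{y:h(y)<h\}|.$$

Now apply (3) to $\pi^K$. Each term with $y\notin K$ has absolute value at most $\theta$.

For (a), each term with $y\in K$ is at most $4\varepsilon\le\theta$, by Lemma A.3, (4) and $\hat g\ge0$. Adding the two reset errors gives $2N\theta=E$.

For (b), take $h=1$. Each term with $y\in K$ is at least $-2(2\kappa T+2\varepsilon)\ge-4\kappa T-\theta$. Adding the first reset error gives the claim. ∎

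### A.5 Proof of Theorem 3.1

*The level converges.* Let $v_r=\rho^0(\sigma_r)\in[v_-,v_+]$. Pass $r+1$ uses a value $\hat v$ within $\xi+\delta\le2\xi$ of $v_r$, so Lemma A.4 applies at level $v_r$.

Put $e_r=v_+-v_r-\kappa E$. Applying part (a) to an optimal policy with $h=1$, and using (1), gives $U^0(\sigma_{r+1},v_r)\ge e_r/\kappa$. A second use of (1) gives $v_{r+1}-v_r\ge\min\{e_r/\kappa,e_r\}$. Thus
$$e_{r+1}\le(1-1/\kappa)(e_r)_+.$$
Since $e_0\le w$, the choice of $R$ yields $e_{R-1}\le\xi\le\kappa E$. From now on we consider the last pass, with output $\sigma$ and level $v=v_{R-1}$. It satisfies $0\le v_+-v\le2\kappa E$.

*An optimal policy survives.* Let $\pi^*\in\Pi'$ be obtained by backward induction for the objective $U^0(\cdot,v_+)$. The maximum of this objective is zero, so $\rho^0(\pi^*)=v_+$.

Fix $y$ in layer $h$, and set
$$\pi_1=[\psi_y,y,\sigma(y),\sigma],\qquad\pi_2=[\psi_y,y,\pi^*(y),\sigma].$$
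Since $\pi^*$ is optimal from every state, $U^0(\pi_1,v_+)\le U^0(\pi_2\circ_{h+1}\pi^*,v_+)$. Moving to level $v$ and applying Lemma A.4(a) gives
$$U(\pi_1)\le U(\pi_2\circ_{h+1}\pi^*)+2\kappa E\le U(\pi_2)+3\kappa E.$$
By (2) and (4),
$$\hat g(y,\pi^*(y))\le2\kappa(3\kappa E+2\varepsilon)\le8\kappa^2E=T.$$
No action of $\pi^*$ is removed.

*Every survivor is nearly optimal.* Lemma A.4(a) gives $U(\sigma)\ge-E$. By part (b), any survivor $\pi$ has $U(\pi)\ge-4\kappa NT-2E$. Then (1) gives
$$v_+-\rho^0(\pi)\le4\kappa^2NT+4\kappa E\le\frac{2w}5+\frac w{20}<\frac w2.\qquad∎$$

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Preliminaries

The enumerative Halve also satisfies Theorem 3.1, with $\Lambda=16$ and with the drift hypothesis needed only for deterministic policies. Indeed, its estimates are then within $w/8$ of the reference values. An optimal policy survives, and every survivor is $w/2$-optimal. The argument below therefore covers both variants, with $\Delta,L$ replacing $\bar\Delta,\bar L$ for the second.

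We may draw all launch coins of a block when the block starts. An order-$i$ slot $\mathcal I\subseteq[M]$ is *calm* if $\bar\Delta_{\mathcal I}\le w_i/\Lambda$. It is *revealing* if it is calm and contains an episode with $\rho^{*,m}>\hat v+12w_i$. Both properties are determined before the coins are drawn.

With probability at least $1-p$, the following hold for every block, of index $j$ say, and every $i\le j$.

- **(E1)** Every completed call is accurate.
- **(E2)** At most $2\cdot2^{j-i}+\iota$ order-$i$ coins succeed.
- **(E3)** If there are at least $\lceil\iota2^{j-i}\rceil$ revealing order-$i$ slots, one of the first $\lceil\iota2^{j-i}\rceil$ has a successful coin.
- **(E4)** Within the block, every partial sum of $\ell(G_m-\hat v)-U^m(\pi^m,\hat v)$ has absolute value at most $\sqrt{JC\iota}\,2^j$.

By Lemma E.1, (E1) fails with probability at most $2M^2e^{-\iota}$. For one block and one order, (E2) fails with probability at most $e^{-\iota}$, by the Chernoff bound for a binomial variable of mean $2^{j-i}$. So does (E3), by independence of the coins. For one block, (E4) fails with probability at most $2e^{-\iota}$, by the maximal Azuma–Hoeffding inequality.

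There are at most $M$ blocks. Block $j$ is reached only if $4^{j-1}\le M$, so $j\le J\le M$. The total failure probability is at most $6M^2e^{-\iota}=p$. We assume (E1)–(E4) from now on.

**Lemma B.1.** *Suppose an order-$i$ probe, possibly unfinished, runs inside an interval $\mathcal I$ with $\bar\Delta_{\mathcal I}\le w_i/\Lambda$. Its episodes contribute at most $2C2^i$ to the regret. If it finishes, then for every $m\in\mathcal I$ its output policy is $w_i$-optimal in episode $m$, and its output value is within $3w_i$ of $\rho^{*,m}$.*

*Proof.* Any $m\in\mathcal I$ can serve as the reference in Theorem 3.1. Initially all policies are $w_0$-optimal. By induction, after $k$ halvings all survivors are $w_k$-optimal in every episode of $\mathcal I$. The regret is therefore at most $\sum_{k=0}^iC/w_k\le2C2^i$.

The error of the output value comes from suboptimality, drift and sampling. Each contributes at most $w_i$. ∎

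**Lemma B.2.** *If an epoch $\mathcal E$ ends with a restart in block $j$, then $j\ge2$ and $\bar\Delta_{\mathcal E}>w_j/\Lambda$.*

*Proof.* In block 1 we have $\hat v=1$, and the threshold of Test 2 exceeds the block length. Neither test can fire.

Let $j\ge2$, and suppose that $\bar\Delta_{\mathcal E}\le w_j/\Lambda$. Lemma B.1 then applies to every probe of the epoch. Throughout block $j$, the incumbent is $2w_j$-optimal and $|\hat v-\rho^{*,m}|\le6w_j$. An order-$i$ probe returns at most $\hat v+6w_j+3w_i\le\hat v+9w_i$, so Test 1 does not fire.

By (1), $-U^m(\pi^m,\hat v)\le6w_j+\rho^{*,m}-\rho^m(\pi^m)$. By (E2) and Lemma B.1, every partial sum of the left side is at most
$$8w_jJn_j+\sum_{i\le j}(2\cdot2^{j-i}+\iota)\,2C2^i\le22JC\iota2^j.$$
By (E4), Test 2 does not fire either. This is a contradiction. ∎

### B.2 Proof of Theorem 4.1

Fix a block with index $j$, and put $u_m=(\rho^{*,m}-\hat v)_+$. Then
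$$\rho^{*,m}-\rho^m(\pi^m)\le(1+\kappa)u_m-\kappa U^m(\pi^m,\hat v).\tag{5}$$
If $\rho^m(\pi^m)\le\hat v$, this follows from $\hat v-\rho^m(\pi^m)\le-\kappa U^m(\pi^m,\hat v)$. Otherwise both the left side and $U^m(\pi^m,\hat v)$ are at most $u_m$.

Test 2 has not fired before the last episode of the block. By (E4), the sum of $-U^m(\pi^m,\hat v)$ over the block is at most $25JC\iota2^j$.

It remains to sum $u_m$. Episodes with $u_m\le12w_j$ contribute at most $24JC2^j$. Every other episode has a *type* $i\in[j]$, defined by $12w_i<u_m\le24w_i$. The type-$i$ episodes of one order-$i$ slot contribute at most $24w_iJn_i=48JC2^i$. There are three kinds of order-$i$ slots that contain such episodes.

1. *The slot containing the block's last played episode.* Over all $i$, these contribute at most $96JC2^j$.
2. *Earlier calm slots.* These are revealing. By Lemma B.1, a probe launched in one would have fired Test 1 within that slot. So all their coins failed, and (E3) bounds their number by $\iota2^{j-i}$. Over all $i$, they contribute at most $48J^2C\iota2^j$.
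3. *Earlier slots that are not calm.* We count these over the whole run. For fixed $i$ they are disjoint, so there are at most $\min\{\Lambda\bar\Delta/w_i,\bar L\}$ of them.

For each $i$, the total contribution of the third kind is at most
$$24\min\Big\{w_iM,\ \frac{2JC\Lambda\bar\Delta}{w_i^2},\ \frac{2JC\bar L}{w_i}\Big\}\le24\min\Big\{(2JC\Lambda\bar\Delta)^{1/3}M^{2/3},\ \sqrt{2JC\bar LM}\Big\}.\tag{6}$$

Apart from (6), an epoch $\mathcal E$ whose last block has index $j$ thus has regret $\widetilde O(\kappa C2^j)$.

If $j=1$, the epoch is the final one, and its regret is at most $|\mathcal E|\le\sqrt{8JC|\mathcal E|}$. If $j\ge2$, block $j-1$ was completed. Then $|\mathcal E|\ge Jn_{j-1}\ge C4^j$, and so $C2^j\le\sqrt{C|\mathcal E|}$. If the epoch ends with a restart, Lemma B.2 also gives
$$C2^j=(Cw_j)^{1/3}(C4^j)^{2/3}\le(C\Lambda\bar\Delta_{\mathcal E})^{1/3}|\mathcal E|^{2/3}.$$

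By Lemma B.2 there are at most $\bar L$ epochs. Sum the two bounds over epochs using the Cauchy–Schwarz and Hölder inequalities, respectively, and add (6). This gives
$$\operatorname{D-Regret}(M)\le\widetilde O\Big(\kappa\min\big\{(C\Lambda\bar\Delta)^{1/3}M^{2/3}+\sqrt{CM},\ \sqrt{C\bar LM}\big\}\Big).$$
Substituting $C$ and $\Lambda$ proves both parts. In part (a), every call handles $O(NA)$ explicitly stored policies, and Value solves a monotone scalar equation. The running time is therefore polynomial. ∎

### B.3 Proof of Corollary 4.2

Let $f_k(g)=(e^{\beta g}-1)/(e^{\beta k}-1)$ for $g\in[0,k]$. For $k\ge2$,
$$f_k(r+g)=f_k(r)+\big(f_k(r+k-1)-f_k(r)\big)f_{k-1}(g).\tag{7}$$
Indeed, both sides are affine in $e^{\beta g}$, and they agree at $g=0$ and $g=k-1$.

The agent simulates an MDP with two additional absorbing states, *win* and *lose*. Suppose it receives reward $r$ at step $h$, and put $k=H-h+1$. The simulation moves to *win* with probability $f_k(r)$ and to *lose* with probability $1-f_k(r+k-1)$. Otherwise it follows the real transition. In the real MDP, the agent follows its chosen policy to the end of the episode.

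At $k=1$ the two probabilities sum to one. Let the simulated return indicate a win. By (7) and backward induction, its mean under $\pi$ is
$$\mathbb E^m_\pi f_H\Big(\sum_hr_h\Big)=f_H(V_1^{\pi,m}).$$

Apply Theorem 4.1(a) to the mean of the simulated return. Then $\kappa=1$, the two value budgets coincide, and there are at most $3N$ states.

The derivative of $f_H$ lies in $[\lambda,\lambda e^{|\beta|H}]$, where
$$\lambda=\frac{|\beta|}{e^{|\beta|H}-1}\ge\frac{e^{-|\beta|H}}H.$$
The real regret is therefore at most $\lambda^{-1}$ times the simulated regret, and the simulated budget is at most $\lambda e^{|\beta|H}\Delta$.

Write $B=B_r+B_{\mathcal P}$ for the reward and transition parts of the model budget. Changing one kernel or reward function at a time shows that the simulated budget is also at most $B_{\mathcal P}+\lambda e^{|\beta|H}B_r$. Both $\lambda^{-1}$ and $\lambda^{-2/3}e^{|\beta|H/3}$ are at most $He^{|\beta|H}$, which gives the result. ∎

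## Appendix C. Proofs of Theorem 5.1, Proposition 5.2 and Corollary 5.3

The lower bounds use bandits. A bandit embeds in an MDP of any size by making the transitions deterministic and independent of the actions. Additional actions can duplicate an arm.

### C.1 Convex level sets

First, the value of a mixture lies between the smallest and largest values of its components. Suppose that a mixture of two laws had a value above both. By continuity, there would be one law on each side of it along the segment, with a common smaller value. This contradicts convexity of that level set. A value below both is excluded in the same way, and induction covers finite mixtures.

The laws on $[0,1]$ form a compact space under the Wasserstein distance $W_1$. So $\rho$ is bounded and uniformly continuous. The empirical law $\hat F$ of $n$ independent draws with average law $\bar F$ satisfies
$$\mathbb EW_1(\hat F,\bar F)=\int_0^1\mathbb E|\hat F([0,t])-\bar F([0,t])|\,dt\le\frac1{2\sqrt n}.$$
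Given $\eta>0$, we can thus choose $n$ so that $\mathbb E|\rho(\hat F)-\rho(\bar F)|\le\eta/|\Pi|$ for all such draws.

Divide time into windows of length $W=\lceil n|\Pi|/\eta\rceil$. In each window, execute every policy $n$ times and then commit to the largest empirical value. Within a window $\mathcal I$, the value of a policy's average law is within $\Delta_{\mathcal I}$ of each of its true values. The chosen policy therefore has expected gap at most $2\eta+2\Delta_{\mathcal I}$. Hence
$$\mathfrak R(M,D_M)\le2\eta M+2WD_M+2\|\rho\|_\infty\, n|\Pi|\lceil M/W\rceil.$$
Divide by $M$, let $M\to\infty$, and then let $\eta\to0$. This proves Theorem 5.1(a). ∎

### C.2 Non-convex level sets

Choose $F_0,F_1$ with a common value $v$, and a mixture $\bar F=(1-q)F_0+qF_1$ with value $v'\ne v$. Draw independent Bernoulli$(q)$ bits $Z_m$ in advance.

In the first environment, arm 1 has law $F_{Z_m}$ and arm 2 has law $\bar F$. In the second, the arms are exchanged. Every realization has $\Delta=0$.

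In both environments the observations are independent draws from $\bar F$, whatever the agent plays. The actions therefore have the same law in both. For either action, the gaps in the two environments sum to $|v-v'|$. Some realization thus has expected regret at least $|v-v'|M/2$, which proves Theorem 5.1(b). ∎

### C.3 Proofs of Proposition 5.2 and Corollary 5.3

Besbes, Gur and Zeevi (2014, Theorem 1) prove the following. Consider $A$ Bernoulli arms whose means satisfy $\sum_m\max_a|q_a^{m+1}-q_a^m|\le V$, where $1/A\le V\le M/A$. Then the minimax risk-neutral dynamic regret is $\Omega((AV)^{1/3}M^{2/3})$.

The slope of $q\mapsto U(\operatorname{Ber}(q),v)$ is $\ell(1-v)-\ell(-v)\in[1/\kappa,1]$. By (1), the difference quotients of $q\mapsto\rho(\operatorname{Ber}(q))$ lie in $[1/\kappa,\kappa]$. A lottery of Bernoulli arms is again Bernoulli, so $\bar\Delta\le\kappa V$. Each risk gap is at least $1/\kappa$ times the gap in means. Taking $V=D/\kappa$ proves the proposition.

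For expectiles, the corollary follows from this bound and Theorem 4.1(b), since $\Delta\le\bar\Delta$.

A continuous law-invariant coherent measure has convex level sets on compactly supported laws only if it is an expectile (Ziegel 2016; Delbaen et al. 2016). For any other such measure, translation invariance and positive homogeneity move a violating mixture into $[0,1]$. Theorem 5.1(b) then applies. ∎

## Appendix D. Proof of Theorem 5.4

### D.1 A quadratic curve on which CVaR oscillates

Fix an integer $n\ge3$ and $0<u\le\tau/8$. Put $\epsilon=u/n$ and $\eta_j=\frac12+\frac j{2n}$. With $\delta_g$ denoting a point mass, define
$$\begin{aligned}F_t={}&\Big(\frac\tau2+\frac{\epsilon t^2}{2n}\Big)\delta_0+\Big(\frac\tau2-\epsilon\big(t+\tfrac12\big)-\frac{\epsilon t^2}{2n}\Big)\delta_{1/2}\\&+\epsilon\sum_{j=0}^{n-1}\delta_{\eta_j}+\Big(1-\tau-u+\epsilon\big(t+\tfrac12\big)\Big)\delta_1.\end{aligned}$$
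The total mass is one for every complex $t$. For real $t\in[0,n-1]$, $F_t$ is a probability law.

Take such a $t$ and an integer $j$ with $|t-j|\le1/2$. The lower $\tau$-tail of $F_t$ consists of the first two terms, the atoms $\eta_0,\dots,\eta_{j-1}$, and mass $\epsilon(t+\frac12-j)$ at $\eta_j$. Thus $\eta_j$ is a $\tau$-quantile. Summing over the tail gives
$$\operatorname{CVaR}_\tau(F_t)=\frac14-\frac{\epsilon(t-j)^2}{4n\tau}.$$
The value is $1/4$ at integers and $1/4-\Gamma$ at half-integers, where $\Gamma=u/(16n^2\tau)$.

In *regime* $i\in\{0,\dots,n\}$, arm 1 has law $F_{i/2}$ and arm 2 has law $F_{(i+1)/2}$. These two laws share a $\tau$-quantile $\eta$, which is then a $\tau$-quantile of all their mixtures. On these mixtures CVaR equals $\eta-\tau^{-1}\mathbb E(\eta-G)_+$, which is affine in the lottery.

It follows that each lottery has the same value in all even regimes, where arm 1 is better by $\Gamma$. Each lottery also has the same value in all odd regimes, where arm 2 is better by $\Gamma$.

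Divide time into segments of $k$ episodes. The *even environment* draws a regime independently for each segment, giving each even $i$ probability $2^{1-n}\binom ni$. The *odd environment* does the same with odd $i$. Every realization of either has $\bar\Delta=0$.

### D.2 Indistinguishability

**Lemma D.1.** *Suppose $k\le\tau/(32u^2)$. Given the past and the agent's random seed, the laws of one segment's observations in the two environments are within total variation distance $3\cdot4^{-n}$.*

*Proof.* For an observation sequence $z=(z_1,\dots,z_k)$, let
$$P_t(z)=\prod_{s=1}^kF_{t+b_s/2}(\{z_s\}).$$
Here $b_s\in\{0,1\}$ indicates whether arm 2 is pulled, and is determined by $z_1,\dots,z_{s-1}$. The vector $P_t$ is a polynomial in $t$, and $P_{i/2}$ is the law of the observations in regime $i$.

For complex $t$ with $|t|\le2n$, the measure $F_t-F_0$ has total mass zero. It is supported on $\{0,\frac12,1\}$, with absolute masses at most $2u$, $4u$ and $2u$. The law $F_0$ gives each of these points mass at least $\tau/2$. By the Cauchy–Schwarz inequality,
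$$\|F_t\|_1^2\le\sum_g\frac{|F_t(\{g\})|^2}{F_0(\{g\})}=1+\sum_g\frac{|(F_t-F_0)(\{g\})|^2}{F_0(\{g\})}\le1+\frac{48u^2}\tau.$$
Summing over $z_k,\dots,z_1$ in turn gives $\|P_t\|_1\le e^{24ku^2/\tau}\le3$ whenever $|t|\le3n/2$.

For real $t\in[0,n/2]$, Cauchy's formula on a circle of radius $n$ now yields $\|\partial_t^nP_t\|_1\le3\,n!/n^n\le3$. The difference between the two segment laws is
$$2^{1-n}\sum_{i=0}^n(-1)^i\binom niP_{i/2}.$$
The sum is an $n$-th finite difference with step $1/2$, so its norm is at most $3\cdot2^{-n}$. Total variation is half the $\ell_1$ distance, which gives the bound. ∎

### D.3 Proof of Theorem 5.4

Take
$$n=\lceil\log_2M\rceil+2,\qquad u=\frac18\Big(\frac{\tau B}M\Big)^{1/3},\qquad k=\Big\lceil\frac\tau{64u^2}\Big\rceil.$$
The condition $B\le\tau^2M$ gives $u\le\tau/8$, and hence $k\le\tau/(32u^2)$.

A change of regime moves each arm's law by at most $3u$ in $\ell_1$. The model variation is therefore at most $3uM/k\le192u^3M/\tau\le B$.

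There are at most $M$ segments. Coupling them one at a time with Lemma D.1, the two laws of the full interaction are within total variation distance $3M4^{-n}\le1/2$.

Let $X\in[0,M]$ count the pulls of arm 2. The expected regrets in the two environments sum to
$$\Gamma\big(\mathbb E_{\rm even}X+M-\mathbb E_{\rm odd}X\big)\ge\Gamma M/2.$$
Some realization therefore has expected regret at least
$$\frac{\Gamma M}4=\frac{\tau^{-2/3}B^{1/3}M^{2/3}}{512\,n^2}.$$

For unrestricted model variation, take $n=3$, $k=1$ and $u=\tau/8$. Then $P_t$ is quadratic in $t$, so its third difference vanishes and the two environments generate identical observation laws. Some realization has expected regret at least $\Gamma M/2=M/2304$. ∎

## Appendix E. Auxiliary lemma

**Lemma E.1.** *With probability at least $1-2M^2e^{-\iota}$, every completed call of Compare or Value in Algorithm 3 is accurate.*

*Proof.* Condition on the history at the start of a call. Its inputs and its scheduled episodes are then fixed. We may assume that these episodes lie in $[M]$, since otherwise the call is never completed. If a restart interrupts the call, continue it virtually.

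For Compare, fix $i$. The variables $k\mathbf 1\{i_t=i\}Y_t-\mathbb E^{m_t}_{\pi_i}Y$ are martingale differences. They are bounded by $2k$ and have conditional variance at most $k$. By the martingale Bernstein inequality (Freedman 1975), their average exceeds $\xi$ in absolute value with probability at most
$$2\exp\Big(-\frac{n\xi^2}{2k+4k\xi/3}\Big)\le2e^{-\iota}.$$

For Value, let $v$ be $\xi$ plus the largest value of the policy during the call. If $v\ge1$, the output cannot exceed $v$. Otherwise, by (1), each $\ell(G_t-v)$ has mean at most $-\xi/\kappa$, and its range has length at most one. The output exceeds $v$ only if the average of these variables is positive. By Hoeffding's inequality this has probability at most $e^{-2n\xi^2/\kappa^2}\le e^{-\iota}$. The lower deviation is symmetric.

At most $M$ calls are started, and a call that fits in $[M]$ has at most $M$ outputs. A union bound completes the proof. ∎
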